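# Exact Interpretation of Piecewise Linear Models from a Single Confidence Score: A Closed Form Solution with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cong, Chu, Wang, Hu and Pei proved that $d+2$ queries can certify the local parameters of a piecewise linear classifier on $\mathbb R^d$, provided that its API returns all $C$ class probabilities. We remove this requirement and determine the optimal number of queries. Suppose that the API returns only the $k$ largest probabilities, possibly just one, and let $n=C-k$. Then $n(d+1)+1$ queries certify the local parameters of all classes, including the classes that are never shown, and no adaptive randomized method can use fewer. Their theorem is the case $n=1$. Computing only the $d$ decision features still takes at least $nd/2$ queries, although for $d\ge n$ they can generically be approximated to any accuracy with $2d+n(n+1)$. We also make the cost of finding the local region additive. For a full API and $T$ halvings of the radius, the bound falls from $(d+1)(T+1)+1$ queries to $d+O((T+1)\log d)$ in expectation.

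## I. Introduction

A user who wants to understand a decision of a hosted classifier can usually do nothing but query it. For a **piecewise linear model (PLM)**, such as a ReLU network or a logistic model tree, there is a precise target: the linear classifier that the model applies in the region of the given instance $x^0$.

Cong et al. [1] showed how to find this classifier. Their main theorem [1, Theorem 2] concerns the $d+2$ linear equations given by the log-odds of two classes at $x^0$ and at $d+1$ random points. If these equations have a solution, then with probability 1 it consists of the true local parameters. Their method, `OpenAPI`, halves the sampling radius until a solution appears.

This result leaves three matters open. It needs the probability of every class, whereas many services return only the leading classes or a single confidence score. It discards $d+1$ queries at every halving. It also has no accompanying lower bound.

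*Does exact interpretation remain possible when most probabilities are withheld, and how many queries does it take?* Let $n$ be the number of withheld classes. A full API counts as $n=1$, since probabilities sum to one. We assume that the withheld classes have distinct local weight vectors; without this the answer need not be determined. We prove the following.

1. An overdetermined system of $n(d+1)+1$ equations certifies the local parameters (Theorem 1). With structured queries, the same number gives a closed form solution (Corollary 1).
2. Our method, `OpenScore`, handles an unknown region with $n(d+1)+O(\log d+T(n+\log d))$ expected queries, where $T$ is the number of halvings needed (Theorem 2).
3. The number $n(d+1)+1$ is exactly optimal (Theorem 3). In particular, $d+2$ is optimal for a full API.
4. The decision features alone, a vector of $d$ numbers, require at least $nd/2$ queries even when the region is known (Theorem 4). This cost is specific to exact answers (Proposition 1).

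Section II discusses earlier work and Section III fixes the model. The methods are in Section IV, the lower bounds in Section V, and the remaining questions in Section VI.

## II. Related Works

Four lines of work are relevant.

First, the **local interpretation methods** explain a single prediction. `LIME` [2] fits a surrogate to perturbed instances and has no exactness guarantee. `OpenBox` [3] is exact but reads the model parameters. `OpenAPI` [1] is the closest work to ours. We take from it the definition of decision features, the halving schedule, and the use of a redundant equation as a certificate.

Second, the **model extraction methods** reconstruct a whole model. Tramèr et al. [4] solved equations built from confidence scores. Jagielski et al. [5] and Carlini et al. [6] used finite differences, with extra evaluations to check linearity. Later attacks use hard labels [7] or pairs of revealed top scores [8]. Kim and Kim [9] separated attention heads from scalar outputs by rational interpolation. These methods exploit a particular architecture, while we assume nothing about how the linear classifiers of different regions are related.

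Third, the **exponential analysis methods** recover a sum of exponentials from samples. Cuyt and Lee [10] extended Prony's method to recover $n$ terms in $d$ variables from $n(d+1)$ samples, which is the number of parameters. Section IV-B is their procedure. It presumes that all samples come from one sum, which a PLM does not guarantee. To remove that presumption we use two classical devices: verification at a random point [11, 12], and doubling and bisection from group testing [13].

Last, the **identifiability results** count the experiments needed to distinguish parameters. Sontag [14] proved that $2p+1$ generic experiments distinguish the members of an analytic family with $p$ parameters. The proof of Theorem 1 adapts his dimension count to samples that may come from different members of the family. Counting parameters does not bound the cost of computing only a function of them. For that purpose Theorem 4 uses a transcendence theorem of Ax [17].

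## III. Problem Definition

Let $d\ge2$. A PLM partitions $\mathbb R^d$ into finitely many Borel **regions** $\mathcal X_\kappa$ whose boundaries have measure zero. On $\mathcal X_\kappa$ it outputs
$$y=\operatorname{softmax}(W_\kappa^\top x+\mathbf b_\kappa)\in\mathbb R^C .$$
The regions need not be convex, and the model need not be continuous.

Within one region, let $W_c$ and $\mathbf b_c$ be the weight vector and bias of class $c$. Following [1], the **core parameters** are $D_{c,c'}=W_c-W_{c'}$ and $B_{c,c'}=\mathbf b_c-\mathbf b_{c'}$. The **decision features** of class $c$ are
$$D_c=\frac1{C-1}\sum_{c'\ne c}D_{c,c'} .$$

A **top-$k$ API**, where $1\le k\le C-1$, returns the labels and probabilities of the $k$ most probable classes, breaking ties by class index. The case $k=C-1$ is the full API. Let $R$ be the set of classes revealed at $x^0$, and call the other classes **hidden**. Put
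$$n=C-k,\qquad p=n(d+1).$$

**Definition 1.** Given a top-$k$ API, an instance $x^0$ and a class $c\in R$, the task is to output the pairs $(D_{c,c'},B_{c,c'})$, $c'\ne c$, of the region of $x^0$. The pairs of the hidden classes may be listed in any order.

The order does not affect $D_c$. As in [1], answers and arithmetic are exact. We allow exponentials, logarithms and roots of univariate polynomials. Algorithms are Borel measurable, and the query at $x^0$ is counted.

## IV. Interpretation Methods

We describe what the API reveals, solve the problem when all queries stay in one region, and then remove that assumption.

### A. Decision Features behind a Top-$k$ API

For $\theta=(a_j,b_j)_{j=1}^n\in\mathbb R^p$, write
$$g_\theta(x)=\sum_{j=1}^n e^{a_j\cdot x+b_j}.$$
In region $\mathcal X_\kappa$ we have
$$\frac{1-\sum_{c'\in R}y_{c'}}{y_c}=\sum_{j\notin R}e^{-D_{c,j}\cdot x-B_{c,j}}=:g_\kappa(x). \tag{1}$$
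Each ratio $y_{c'}/y_c$ with $c'\in R\setminus\{c\}$ is a single exponential of the same form. We collect these $k-1$ exponentials and $g_\kappa$ into an analytic map $\varphi_\kappa:\mathbb R^d\to\mathbb R^k$.

Write $\varphi(x)=\varphi_\kappa(x)$ and $g(x)=g_\kappa(x)$ for $x\in\mathcal X_\kappa$. Let $\varphi_*$ and $g_*$ be the maps of the region of $x^0$. A point $x$ is **readable** if $n=1$ or the API reveals the set $R$ at $x$. One query at a readable point gives $\varphi(x)$.

Exponentials with distinct slopes are linearly independent. Therefore $\varphi_*$ determines the output in Definition 1 whenever the hidden classes have distinct weight vectors.

This condition cannot simply be dropped. On a bounded region, and for small $\gamma>0$, the hidden terms $\gamma(e^{x_1},e^{x_1},2e^{-x_1})$ and $\gamma(2e^{x_1},e^{-x_1},e^{-x_1})$ give identical answers but different $D_c$. Our methods recover $\varphi_*$ in all cases, with equal slopes merged. They thus also detect whether the condition holds.

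Call $x$ **unambiguous** if, for every choice of $R$ and $c$, whenever two maps $\varphi_\kappa,\varphi_\lambda$ agree in some coordinate at $x$, they agree in that coordinate everywhere. Call a radius $r>0$ **safe** if every $x$ with $\|x-x^0\|_\infty\le r$ is readable and lies in the region of $x^0$.

**Lemma 1.** Almost every instance is unambiguous and has a safe radius.

*Proof.* The ambiguous points lie in the zero sets of finitely many nonzero analytic functions, and these sets are null. Within a region, two logits are either identical or equal on at most a hyperplane. Away from these hyperplanes and the region boundaries, both the region and the ranking of the classes are locally constant. ∎

### B. A Naive Method

The following procedure of Cuyt and Lee [10] is applied to all coordinates of $\varphi$ at once, using the same queries. We describe it for $g$. After merging equal slopes, write
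$$g_*(x^0+v)=\sum_{j=1}^m w_je^{a_j\cdot v},\qquad m\le n,\quad w_j>0 .$$
Draw $u=(u_1,\dots,u_{d-1},1)$ with the $u_l$ independent and uniform in $[0,1]$. Almost surely the numbers $\alpha_j=a_j\cdot u$ are distinct, and we assume this from now on. At radius $r$, put $h=r/(2n)$.

**The anchor.** Query $\mu_i=g(x^0+ihu)$ for $0\le i<2n$. Take $m$ to be the rank of $(\mu_{i+l})_{0\le i,l<n}$, and solve
$$\sum_{l=0}^{m-1}q_l\mu_{i+l}=-\mu_{i+m},\qquad 0\le i<m. \tag{2}$$
Take the numbers $e^{h\alpha_j}$ to be the roots of $z^m+\sum_l q_lz^l$. Obtain the $w_j$ from the equations $\sum_jw_je^{ih\alpha_j}=\mu_i$ for $0\le i<m$. The list $(w_j,\alpha_j)_j$ is the *anchor*. The computation fails if a point is unreadable, (2) is singular, the roots are not distinct and positive, or a weight is not positive.

**The columns.** For $1\le l<d$, *column $l$* is the list $(a_{jl})_j$. To estimate it, query $x^0+h(e_l+iu)$ for $0\le i<n$. Solve the first $m$ of the equations
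$$\sum_{j=1}^m\big(w_je^{ha_{jl}}\big)\,e^{ih\alpha_j}=g\big(x^0+h(e_l+iu)\big) \tag{3}$$
for the quantities in parentheses, and take logarithms. If a point is unreadable or a logarithm is undefined, set the estimate to zero. The last coordinate of each slope follows from $\alpha_j=a_j\cdot u$.

An anchor or column is **correct** if it has the true values for every coordinate of $\varphi_*$.

**Lemma 2.** An anchor computed at a safe radius is correct. Given a correct anchor, a column estimated at any safe radius is correct.

*Proof.* At a safe radius $\mu_i=\sum_jw_jz_j^i$, where the $z_j=e^{h\alpha_j}$ are distinct. The Hankel matrix equals $Z\operatorname{diag}(w)Z^\top$ for an $n\times m$ Vandermonde matrix $Z$. It therefore has rank $m$, and its leading $m\times m$ block is invertible. The coefficients of $\prod_j(z-z_j)$ satisfy (2), so they are its unique solution. The true values also satisfy the equations for the weights and (3), and these are invertible Vandermonde systems. ∎

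The procedure makes $2n+n(d-1)=p$ queries. At an unsafe radius it can return a plausible but wrong answer.

### C. The `OpenScore` Method

One more equation is enough to expose a wrong answer. We first prove this for unstructured samples $x^0,\dots,x^p$. Consider the system
$$\Omega:\qquad g_\theta(x^i)=g(x^i),\quad i=0,\dots,p,$$
in the unknown $\theta\in\mathbb R^p$. The API supplies its right-hand sides when the samples are readable.

**Theorem 1.** Let $x^0,\dots,x^p$ have a joint density. With probability 1, every solution $\theta$ of $\Omega$ satisfies $g_\theta\equiv g_\kappa$ for every region $\mathcal X_\kappa$ that contains a sample. In particular, if $\Omega$ is solvable and the hidden classes have distinct weight vectors at $x^0$, then the solution is unique up to order. It equals the list $(-D_{c,j},-B_{c,j})_{j\notin R}$ of every sample.

*Proof.* We use the dimension theory of sets that are first-order definable from real constants, $+$, $\times$, $<$ and $\exp$ [15; 16, Chapter 4]. Such a subset of $\mathbb R^N$ is null exactly when its dimension is below $N$. Projections do not increase dimension. A definable family of sets of dimension at most $\beta$, indexed by $\mathbb R^p$, has total dimension at most $p+\beta$.

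There are finitely many choices of $R$, $c$ and regions $\kappa_0,\dots,\kappa_p$ for the samples. Fix one choice. The set
$$\mathcal Z=\{(\theta,x^0,\dots,x^p):\ g_\theta\not\equiv g_{\kappa_i}\text{ and }g_\theta(x^i)=g_{\kappa_i}(x^i)\text{ for all }i\}$$
is definable. Each nonempty fiber over $\theta$ is a product of $p+1$ zero sets of nonzero analytic functions on $\mathbb R^d$. Hence
$$\dim\mathcal Z\le p+(p+1)(d-1)=(p+1)d-1,$$
and the projection of $\mathcal Z$ to the samples is null.

Almost surely, then, every solution satisfies $g_\theta\equiv g_{\kappa_i}$ for some $i$. For any other sample $x^l$ this gives $g_{\kappa_i}(x^l)=g_{\kappa_l}(x^l)$. By Lemma 1, $x^l$ is almost surely unambiguous, so $g_{\kappa_l}\equiv g_\theta$. The remaining claims follow from the linear independence of exponentials. ∎

With a full API, any one class $c'$ may be treated as hidden. Taking logarithms in $\Omega$ then gives the $d+2$ linear equations of [1], and Theorem 1 becomes [1, Theorem 2].

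For an algorithm we need a certificate that also applies to part of a solution. Suppose that we hold an anchor $(\hat w_j,\hat\alpha_j)_j$ and estimates $\hat a_{jl}$ of the columns in a set $J\subseteq\{1,\dots,d-1\}$. On $U_J=\operatorname{span}(u,e_l:l\in J)$, define each coordinate of a map $\psi_J$ by
$$\psi_J\Big(\tau_0u+\sum_{l\in J}\tau_le_l\Big)=\sum_j\hat w_j\exp\Big(\tau_0\hat\alpha_j+\sum_{l\in J}\tau_l\hat a_{jl}\Big).$$
The one-query procedure $\mathrm{Test}(J)$ draws the $\tau$'s independently and uniformly from $[-r/2,r/2]$. This gives a vector $v\in U_J$ with $\|v\|_\infty\le r$. The test passes if $x^0+v$ is readable and $\varphi(x^0+v)=\psi_J(v)$.

**Lemma 3.** Let $x^0$ be unambiguous. With probability 1, $\mathrm{Test}(J)$ passes only if the anchor and all columns in $J$ are correct. If they are correct and $r$ is safe, the test passes.

*Proof.* Condition on everything before the test. For each region $\kappa$, the analytic equation $\varphi_\kappa(x^0+v)=\psi_J(v)$ either holds on all of $U_J$ or has probability zero. Thus a pass almost surely implies that it holds on all of $U_J$ for some $\kappa$.

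The anchor weights sum to $\mu_0$, so $\psi_J(0)=\varphi_*(x^0)$. It follows that $\varphi_\kappa(x^0)=\varphi_*(x^0)$, and unambiguity gives $\varphi_\kappa\equiv\varphi_*$.

Now $\psi_J$ and $\varphi_*(x^0+\cdot)$ agree on $U_J$. In each coordinate, both are sums with positive weights whose exponents take distinct values at $u$. By linear independence their terms coincide, so the anchor and columns are correct. The last assertion of the lemma is immediate. ∎

Lemmas 2 and 3 give a closed form counterpart of Theorem 1.

**Corollary 1.** Let $x^0$ be unambiguous. The naive method followed by $\mathrm{Test}(\{1,\dots,d-1\})$ uses at most $n(d+1)+1$ queries. Almost surely, it either returns $\varphi_*$ or reports failure, and it returns $\varphi_*$ if $r$ is safe.

Repeating this at every radius would multiply the cost by the number of halvings. `OpenScore` instead keeps its estimates and later repairs the few that are wrong.

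> **Algorithm 1: `OpenScore`.** Set $r=1$, query $x^0$, and draw $u$. Every operation uses the current $r$.
>
> 1. **Anchor.** Compute an anchor and run $\mathrm{Test}(\emptyset)$. If either fails, halve $r$ and repeat.
> 2. **Draft.** While some columns have no estimate, run an *epoch*. Order these columns uniformly at random and divide them into batches of sizes $1,2,4,\dots$, the last possibly shorter. For each batch $J$ in turn, estimate its columns and run $\mathrm{Test}(J)$. At the first failure, halve $r$ and end the epoch. Keep all estimates, including those of the failed batch.
> 3. **Repair.** While $\mathrm{Test}(\{1,\dots,d-1\})$ fails, run a *round*. Start with $J=\{1,\dots,d-1\}$. Split $J$ into halves $J_1,J_2$, and keep $J_1$ if $\mathrm{Test}(J_1)$ fails and $J_2$ otherwise. Repeat until $J=\{l\}$. Estimate column $l$ again. If the new estimate differs from the old one and passes $\mathrm{Test}(\{l\})$, adopt it. Otherwise keep the old one and halve $r$.
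> 4. Return the exponential sums given by the anchor and the columns.

**Theorem 2.** Let $x^0$ be unambiguous and have a safe radius. Let $T\ge0$ be the least integer for which $2^{-T}$ is safe, and put $\Lambda=\lceil\log_2d\rceil$. With probability 1, `OpenScore` returns $\varphi_*$ and never lowers $r$ below $2^{-T}$. Its expected number of queries is at most
$$n(d+1)+\Lambda+2+4T(n+\Lambda+2).$$

*Proof.* We work on the probability-one event that every test obeys Lemma 3. The anchor is then correct after Step 1, and any returned answer is correct.

*The radius is halved only when it is unsafe.* For Steps 1 and 2 this follows from Lemmas 2 and 3. In Step 3 at a safe radius, a test fails exactly when its set contains a wrong column. The bisection therefore ends at a wrong column. Its new estimate is correct, so it differs from the old one and passes. If $T_i$ counts the halvings in Step $i$, we conclude that $T_1+T_2+T_3\le T$.

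*An epoch creates at most two wrong estimates in expectation.* Condition on the state at the start of the epoch. The estimate that each remaining column would receive is then fixed. Call a column *bad* if that estimate is wrong.

The batches before the one containing position $i$ cover positions $1,\dots,\lfloor i/2\rfloor$. Position $i$ is therefore estimated only if none of those positions is bad. Exchanging positions $i$ and $\lfloor i/2\rfloor+1$ preserves the law of the order, so
$$\Pr[\text{position $i$ is estimated and bad}]\le\Pr[\text{the first bad position is }\lfloor i/2\rfloor+1].$$
Each value of $\lfloor i/2\rfloor+1$ occurs for at most two values of $i$. The sum over $i$ is thus at most 2.

Different epochs use different radii, and a safe radius produces no bad columns. Hence the number $M$ of wrong columns after Step 2 satisfies $\mathbb E M\le2T$.

*Counting the queries.* Step 1 uses at most $1+2n(T_1+1)$ queries, including $x^0$. Step 2 uses $n(d-1)$ queries for estimates and at most $\Lambda(T_2+1)$ for tests.

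Every round of Step 3 either halves $r$ or replaces a wrong column by a correct one. There are therefore at most $M+T_3$ rounds. Each uses at most $n+\Lambda+2$ queries, including the test that starts it. Adding the final test gives a total of at most
$$n(d+1)+\Lambda+2+2nT_1+\Lambda T_2+(M+T_3)(n+\Lambda+2).$$
The last three terms sum to at most $(2T+M)(n+\Lambda+2)$. Taking expectations proves the bound. ∎

Theorem 2 improves on [1] for a full API as well. With the same halving schedule, the guarantee for `OpenAPI` is $(d+1)(T+1)+1$ queries. For $d=784$ and $T=10$ that is 8636, while our bound is 1317. The interpretations remain consistent, because $D_c$ depends only on the region.

## V. Lower Bounds

We ask three questions: (1) Can a certificate use fewer queries? (2) Are the decision features alone much cheaper? (3) Is approximation cheaper than exactness?

Let $Q=[0,1]^d$ and $\Theta=(-\frac1{d+1},\frac1{d+1})^p$. For $\theta\in\Theta$, define a PLM $\mathcal N_\theta$ as follows. It has $k$ classes with constant logits $1,\dots,k$. The other $n$ classes have logits $a_j\cdot x+b_j$ on $Q$ and $0$ elsewhere, so they are always hidden.

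An answer at $x\in Q$ is equivalent to the number $g_\theta(x)$. Answers outside $Q$ are known in advance, so we omit such queries. The core parameters on $Q$ are equivalent to $\theta$ up to order, and
$$D_c=-\frac{s(\theta)}{C-1},\qquad s(\theta)=a_1+\dots+a_n .$$
In both lower bounds $x^0$ is uniform in $Q$. We measure subsets of a manifold by volume in its own dimension, with counting measure in dimension zero.

**Lemma 4.** Let $V\subseteq\Theta$ be a connected analytic submanifold in which a Borel set $A$ has positive volume. Let $f$ be analytic and nonconstant on $V$. For a set of values $y$ of positive measure, $\{f=y\}$ contains a connected analytic hypersurface of $V$ on which $d(f|_V)\ne0$ and in which $A$ has positive volume.

*Proof.* The critical set of $f|_V$ is a proper analytic subset, hence null. Its complement is covered by countably many analytic charts onto boxes in which $f$ is the first coordinate. The set $A$ has positive volume in one of them. Apply Fubini's theorem in that box. ∎

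Given a deterministic algorithm and a Borel set $A\subseteq\Theta$ of positive measure, Lemma 4 defines an **adversary**. It starts with $V=\Theta$. On a query $x$, if $\theta\mapsto g_\theta(x)$ is constant on $V$, it answers with that constant. Otherwise it *cuts*: it answers with a value from Lemma 4 and replaces $V$ by a corresponding hypersurface. At every stage:

- all $\theta\in V$ produce the answers given so far, and $A$ has positive volume in $V$;
- the codimension of $V$ equals the number of cuts;
- at each $\theta\in V$, the tangent space of $V$ is the common kernel of the differentials $d_\theta g_\theta(x)$ of the cutting queries.

### A. Can a Certificate Use Fewer Queries?

Call a randomized algorithm **sound** if it returns a wrong answer with probability zero on every PLM whose hidden classes have distinct weight vectors at each point of $Q$. A sound algorithm may report failure.

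The method of Corollary 1 is sound. With $r$ equal to the distance from $x^0$ to the boundary of $Q$, it answers on $\mathcal N_\theta$ after $p+1$ queries, almost surely.

**Theorem 3.** For every sound algorithm and almost every $\theta\in\Theta$, the probability that it returns the core parameters of $\mathcal N_\theta$ within $n(d+1)$ queries is zero. If $n=1$, the same holds for sound algorithms that return only $D_c$.

*Proof.* Suppose not. Remove repeated queries, and report failure if more than $p$ queries would be needed. Pad shorter runs, so that exactly $p$ distinct points of $Q$ are always queried.

Let $\omega$ consist of $x^0$ and the random coins. By Fubini's theorem, for a set of $\omega$ of positive probability, the set $A_\omega$ of parameters on which the correct answer is returned has positive measure. Fix such an $\omega$.

*The algorithm accepts many answer sequences.* Let $I(x)=\{g_\theta(x):\theta\in\Theta\}$, an open interval. Let $Y_\omega\subseteq\mathbb R^p$ consist of the sequences $y$ on which the algorithm returns an answer and $y_t\in I(x_t)$ for each query $x_t$.

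Run the adversary with $A_\omega$. The output is constant on the final $V$, so $A_\omega\cap V$ has at most $n!$ points. This set has positive volume in $V$, so $\dim V=0$. Thus all $p$ queries are cuts, whatever choices the adversary makes.

At each cut the adversary has a set of answers of positive measure, and every completed sequence lies in $Y_\omega$. Backward induction on the queries, using Fubini's theorem, shows that $Y_\omega$ has positive measure.

*A different model produces these sequences.* Partition $Q$ into dyadic cells of side $2^{-\ell}$. Give each cell its own independent uniform parameter from $\Theta$, and leave the rest of the model unchanged.

Let $Y_{\omega,\ell}$ consist of the sequences in $Y_\omega$ whose queries lie in $p$ different cells. These sets increase to $Y_\omega$ as $\ell$ grows. We can therefore fix $\ell$ so that $Y_{\omega,\ell}$ has positive measure for a set of $\omega$ of positive probability.

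Since $\partial g_\theta(x)/\partial b_1>0$, a query $x$ in a previously unvisited cell has an answer whose conditional density is positive almost everywhere on $I(x)$. Hence, with positive probability, the answers lie in $Y_{\omega,\ell}$. On this event the algorithm returns an answer after visiting each cell at most once.

*That answer is almost surely wrong.* Condition on $\omega$ and on all cell parameters except the parameter $\theta$ of the cell of $x^0$. On runs that visit this cell at most once, the output is a function of $g_\theta(x)$ for one fixed $x$. It is therefore correct for at most $n!$ points of each level set of $\theta\mapsto g_\theta(x)$. These level sets have dimension $p-1\ge1$, so the correct points form a null set by Fubini's theorem.

The algorithm thus errs with positive probability on the random model. It then does so on some fixed model with distinct hidden weight vectors in every cell, which contradicts soundness.

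For $n=1$, the vector $D_c$ and one value $g_\theta(x)$ determine $\theta$. Both finiteness claims above therefore remain valid when only $D_c$ is returned. ∎

### B. Are the Decision Features Alone Much Cheaper?

The vector $D_c$ has only $d$ entries, so counting unknowns gives a lower bound of only $d$. We show that a factor of order $n$ is nevertheless necessary, even for algorithms that know the region and are allowed to err.

We use Ax's theorem [17] in the following form. If $q\ge1$ and $f_1,\dots,f_q\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.

**Lemma 5.** Let $x_1,\dots,x_N,\lambda_0,\dots,\lambda_N\in\mathbb R^d$. If an analytic curve $a(t)$, defined near $t=0$, satisfies
$$a(t)=\lambda_0+\sum_{i=1}^N\lambda_ie^{a(t)\cdot x_i}, \tag{4}$$
then it is constant.

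*Proof.* Put $f_i(t)=(a(t)-a(0))\cdot x_i$. If all $f_i$ vanish, then (4) shows that $a$ is constant. Otherwise renumber so that $f_1,\dots,f_q$ is a basis of their span over $\mathbb Q$. Every $e^{f_i}$ is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_q})$. By (4), so are the coordinates of $a$, and hence so are $f_1,\dots,f_q$. The field in Ax's theorem then has transcendence degree at most $q$, a contradiction. ∎

**Theorem 4.** Consider any adaptive randomized algorithm that makes fewer than $nd/2$ queries. For almost every $\theta\in\Theta$, it returns the decision features $D_c$ of $\mathcal N_\theta$ with probability zero.

*Proof.* Otherwise, fix $x^0$ and the coins so that the algorithm returns $s(\theta)$ on a set $A$ of positive measure. Run the adversary, and let $x_1,\dots,x_N$ be the cutting queries, where $2N<nd$. The map $s$ is constant on a subset of positive volume in the final $V$. By analyticity it is constant on $V$.

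Write $\theta_j=(a_j,b_j)$, $E(a,b)=(e^{a\cdot x_i+b})_{i=1}^N$ and $P(a,b)=a$. The description of the tangent space of $V$ gives, for all $\theta\in V$ and $v_1,\dots,v_n\in\mathbb R^{d+1}$,
$$\sum_{j=1}^n dE(\theta_j)v_j=0\quad\Longrightarrow\quad\sum_{j=1}^nPv_j=0. \tag{5}$$

*Step 1: select a class.* For $0\le j\le n$, let
$$S_j(\theta)=\sum_{l\le j}\operatorname{im}dE(\theta_l)\subseteq\mathbb R^N,$$
and let $\pi_j$ be the projection of $V$ to $(\theta_1,\dots,\theta_j)$. Replace $V$ by a nonempty open subset on which all $\dim S_j$ and $\operatorname{rank}d\pi_j$ are constant. Put
$$\delta_j=\dim S_j-\dim S_{j-1},\qquad \gamma_j=\operatorname{rank}d\pi_j-\operatorname{rank}d\pi_{j-1}.$$
Then $\sum_j\delta_j\le N$ and $\sum_j\gamma_j=\dim V=p-N$. It follows that
$$\sum_{j=1}^n(\gamma_j-\delta_j)\ge n(d+1)-2N>n .$$
Fix $j$ with $\gamma_j-\delta_j\ge2$.

Let $F$ be a nonempty fiber of $\pi_{j-1}$. By the constant rank theorem, $F$ is an analytic manifold with tangent space $\ker d\pi_{j-1}$. The map $\theta\mapsto\theta_j$ has constant rank $\gamma_j$ on $F$. Its image therefore contains an analytic manifold $\mathcal M\subseteq\mathbb R^{d+1}$ of dimension $\gamma_j$. The parameters $\theta_1,\dots,\theta_{j-1}$ and the space $S=S_{j-1}$ are fixed on $F$.

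*Step 2: construct a fixed linear map.* Define $L:S\to\mathbb R^d$ by
$$L\Big(\sum_{l<j}dE(\theta_l)v_l\Big)=\sum_{l<j}Pv_l .$$
It is well defined by (5). Suppose that $\xi\in\mathcal M$ and $dE(\xi)v=\sum_{l<j}dE(\theta_l)v_l$. Apply (5), at a point of $F$ with $\theta_j=\xi$, to $(v_1,\dots,v_{j-1},-v,0,\dots,0)$. This proves that
$$\xi\in\mathcal M,\quad dE(\xi)v\in S\quad\Longrightarrow\quad L\big(dE(\xi)v\big)=Pv. \tag{6}$$

*Step 3: find a forbidden curve.* The map $\mathcal M\to\mathbb R^N/S$ induced by $E$ has rank at most $\delta_j$. Hence the map $\xi=(a,b)\mapsto(E(\xi)+S,\ b)$ has rank at most $\delta_j+1<\dim\mathcal M$. On an open set where its rank is constant, its fibers are analytic manifolds of positive dimension.

Choose a nonconstant analytic curve $\xi(t)=(a(t),b)$ in one of these fibers. Along it, $\frac{d}{dt}E(\xi(t))\in S$. Extend $L$ linearly to $\mathbb R^N$ and integrate (6):
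$$a(t)=a(0)-LE(\xi(0))+LE(\xi(t)).$$
Since $b$ is constant, this has the form (4). Lemma 5 forces $a(t)$ to be constant, a contradiction. ∎

### C. Is Approximation Cheaper than Exactness?

Theorem 4 has no analogue at any positive error tolerance.

**Proposition 1.** Suppose that the hidden slopes $a_1,\dots,a_n$ at $x^0$ are linearly independent, and that a safe radius $r$ and a bound $G\ge\max_j\|a_j\|_\infty$ are known. For every $\varepsilon>0$, one can almost surely compute $D_c$ within $\varepsilon$ in the maximum norm using $2d+n(n+1)$ queries.

*Proof.* Choose a uniformly random $n$-dimensional subspace $U$. Almost surely, $v\mapsto(a_j\cdot v)_j$ is an isomorphism from $U$ to $\mathbb R^n$. Apply the naive method within $x^0+U$, at a radius small enough to stay in the safe cube. With $n(n+1)$ queries it recovers this isomorphism and the weights $w_j$.

For a small $\eta>0$, we can now compute $v\in U$ with $\|v\|_\infty\le r/2$ and $w_je^{a_j\cdot v}=w_j+\eta$ for every $j$. Let $h=\min(r/2,\,1/G,\,\varepsilon/G^2)$. For each coordinate $l$, two queries give
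$$\frac{g(x^0+v+he_l)-g(x^0+he_l)}{\eta}=\sum_{j=1}^ne^{ha_{jl}} .$$
The right side differs from $n+h\sum_ja_{jl}$ by at most $nh^2G^2$. The queries at $x^0+he_l$ also give the slopes of the revealed classes exactly. The error in each entry of $D_c$ is thus at most $nhG^2/(C-1)\le\varepsilon$. ∎

When $n\le d$, Proposition 1 applies to almost every $\mathcal N_\theta$. For $d=784$, $C=10$ and a single confidence score, 1658 queries achieve any prescribed accuracy. The exact decision features require at least 3528 queries, and 7066 suffice.

## VI. Conclusions

A single confidence score is enough to interpret a PLM exactly, as long as the hidden classes have distinct local weight vectors. Given a safe radius, the optimal number of queries for certifying the core parameters behind a top-$k$ API is exactly $(C-k)(d+1)+1$. Searching for that radius adds only $O(\log d+T(C-k+\log d))$ expected queries.

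Two questions remain. For the decision features alone and $C-k\ge2$, we determine the order $\Theta((C-k)d)$, but the bounds differ by a factor of about two. Also, our results assume exact arithmetic, as does the theorem of [1]. The Hankel systems can be badly conditioned, and we make no claim about stability under rounded outputs.
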